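# On the Limits of Convex Penalties in $l_1$ Mean and Covariance Filtering

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of $N$ independent Gaussian vectors in $\mathbb R^n$ whose mean and covariance vary in time. The only assumption is that the Hellinger distances between consecutive distributions sum to at most $V$, which allows $V$ changes of arbitrary size. The usual approach is to choose parameters in which the negative log-likelihood is convex and to add a convex penalty. Our main result is that this approach cannot improve on fixed windows. If both mean and covariance are unknown, or if $n\ge2$, then every such parametrization and every data-independent convex penalty give worst-case squared Hellinger risk at least $c_n(V/N)^{1/2}$. We also show that the minimax risk is of order $(n^2V/N)^{2/3}$, and we give two $l_1$ filters that attain it. The first penalizes time differences of the fitted log-densities. It is an ordinary convex program and is optimal jointly in $n$, $V$ and $N$. The second has a data-independent, geodesically convex penalty. Each has one design parameter, and neither needs bounds on means, eigenvalues or jump sizes.

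## I. Introduction

Tracking the mean and covariance of a non-stationary signal is a basic task in signal processing. Sample moments over fixed windows are the simplest solution, but they blur abrupt changes. For a changing mean, convex regularization repairs this. Over signals of bounded variation, linear smoothers have mean square error of order $N^{-1/2}$, while total variation denoising reaches the optimal order $N^{-2/3}$, [5], [13].

Wahlberg, Rojas and Annergren [21] carried the method over to variances by using canonical parameters. They proved that the resulting scalar variance filter is the mean filter applied to the squared data. They also formulated two extensions, simultaneous mean and variance estimation and the multivariate case, for which this reduction is not available. An algorithm is given in [20], and the analysis in [16] leaves the multivariate case open. The same construction underlies the time-varying graphical lasso methods [7], [8].

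We show that in both extensions the construction loses its advantage over windows, whatever convex penalty and parametrization are used. We then show how to recover the advantage.

| Method | Worst-case risk |
|---|---|
| Fixed windows | $\le C(n^2V/N)^{1/2}$ |
| Likelihood plus any fixed convex penalty (Theorem 1) | $\ge c_n(V/N)^{1/2}$ |
| Log-density filter (Theorem 2) | $\le C(n^2V/N)^{2/3}$ |
| Geodesic filter, $N\ge(n+1)^8V$ (Theorem 3) | $\le C(n^2V/N)^{2/3}$ |
| Any estimator | $\ge c(n^2V/N)^{2/3}$ |

The closest upper bounds are those of Madrid Padilla [12] for scalar variances and of Sadhanala et al. [17] for one-parameter exponential families. They depend on the largest noise level, and they measure variation in the mean or canonical parameter. Lin and Müller [11] obtain the rate $N^{-2/3}$ for least squares with a total variation penalty on nonpositively curved spaces. There the observations are points of the space and the curve has bounded length. Here each observation has rank one and the jumps are unbounded. Among lower bounds, Fan and Guan [6] treat the total variation penalty for means, and Celentano and Montanari [3] treat general convex penalties in linear regression. We know of no earlier bound that covers all penalties and all parametrizations.

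Several ingredients are borrowed. Total variation on manifolds is studied in [22], and a Riemannian penalty for smoothly drifting precision matrices is used in [15]. The geodesic convexity of the Gaussian likelihood is from [23], and its extension to unknown means is from [9]. The link between a worst-case loss over neighbours and total variation is known in adversarial classification, [2]. Pointwise bounds for Euclidean total variation denoising appear in [4], [24].

Section II sets up the problem, and Section III proves the lower bound. Section IV reduces risk bounds to local estimates, which Sections V and VI establish for the two filters. Section VII gives an example and Section VIII concludes.

## II. Problem Statement

Let $y_t\sim P_t=\mathcal N(m_t,\Sigma_t)$, $t=1,\dots,N$, be independent vectors in $\mathbb R^n$, with $\Sigma_t\succ0$. In the *joint model* both parameters are unknown. In the *covariance model* $m_t=0$. Write $\ell_y(P)$ for minus the log-density of $P$ at $y$, and let $h^2(P,Q)=1-\int\sqrt{dP\,dQ}$.

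**Assumption:** For a given $V$ with $2\le V\le N/n^2$,
$$\sum_{t=1}^{N-1}h(P_t,P_{t+1})\le V. \tag{1}$$

Since $h\le1$, every sequence with at most $V$ changes satisfies (1). The risk of an estimator is
$$\mathcal R=\sup\ \frac1N\sum_{t=1}^N \mathbb E\,h^2(\hat P_t,P_t),$$
where the supremum is over all sequences in the model that satisfy (1).

The letters $c,C$ denote positive constants that may change from line to line. They are universal, except in Section III, where they may depend on $n$. For matrices, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product.

In the covariance model put $x_t=y_t$ and $p=n$. In the joint model put $x_t=(y_t^T,1)^T$ and $p=n+1$. Let $S_t=\mathbb E\,x_tx_t^T$. Every $p\times p$ matrix $S\succ0$ determines a Gaussian $P(S)$. It is $\mathcal N(0,S)$ in the covariance model, and in the joint model
$$P\begin{pmatrix}A&a\\a^T&b\end{pmatrix}=\mathcal N\big(a/b,\ A-aa^T/b\big).$$
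Then $P(S_t)=P_t$, and the map commutes with the affine changes of $y$ that preserve the model. We use three standard facts.

*Geometry* [1, Ch. 6]. The distance $d(S,S')=\|\log(S^{-1/2}S'S^{-1/2})\|$ is invariant under congruence. The curves $u\mapsto e^{uH}$ are geodesics, $d(I,e^H)=\|H\|$, and
$$d(e^H,e^{H'})\ge\|H-H'\|. \tag{2}$$
The space is CAT(0): points on a geodesic triangle are no farther apart than the corresponding points on the plane triangle with the same side lengths.

*Hellinger distance.* If $\Sigma$ has eigenvalues $e^{u_i}$, the distance between $\mathcal N(m,\Sigma)$ and $\mathcal N(0,I)$ satisfies
$$-\log(1-h^2)=\tfrac12\sum_i\log\cosh(u_i/2)+\tfrac14m^T(I+\Sigma)^{-1}m. \tag{3}$$
Hence $h^2$ is comparable to $\min\{1,\|\Sigma-I\|^2+|m|^2\}$. Also $\min\{1,d(S,I)\}$ is comparable to $\min\{1,\|S-I\|\}$. By invariance,
$$h(P(S),P_t)\le C\,d(S,S_t),\qquad v_t:=\min\{1,d(S_t,S_{t+1})\}\le C\,h(P_t,P_{t+1}). \tag{4}$$

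*Moments.* A polynomial $f$ of degree at most two in Gaussian variables satisfies $\|f\|_k\le(k-1)\|f\|_2$ for $k\ge2$, [10, Ch. 5]. Thus it has sub-exponential norm at most $C\|f\|_2$, and Hölder's inequality gives
$$\|f\|_1\ge\|f\|_2/9. \tag{5}$$
If $d(S_t,I)\le1/2$, the variance formula for Gaussian quadratic forms gives, for symmetric $U$,
$$\|S_t-I\|\le2d(S_t,I),\qquad \operatorname{Var}\langle x_tx_t^T,U\rangle\le8\|U\|^2. \tag{6}$$

Two benchmarks follow.

**Proposition 1.** *Maximum likelihood on suitable fixed windows has $\mathcal R\le C(n^2V/N)^{1/2}$. Every estimator has $\mathcal R\ge c(n^2V/N)^{2/3}$.*

**Proof:** Use disjoint windows with lengths in $[L,2L)$, where $L=\lceil p\sqrt{N/V}\rceil$. Let $v$ be the sum of the $v_t$ inside a window. By (4) and (6), each point of that window has expected loss at most $C(p^2/L+\min\{1,v^2\})$. The total is at most $C(p^2N/L+LV)$, which gives the first claim.

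For the second, take $K=\lceil(V^2N/n^2)^{1/3}\rceil$ blocks of length at most $2N/K$. On block $j$ use mean zero and covariance $I+(\alpha/n)A_j$, where $A_j$ is a symmetric sign matrix and $\alpha=cV/K\le c$. For small $c$, (1) holds. Changing one free sign gives Kullback–Leibler divergence at most $C N\alpha^2/(Kn^2)\le1$. At each time, the squared Hellinger distance between two candidates is at least $c\alpha^2/n^2$ times their Hamming distance. Assouad's lemma [18, Ch. 2], with the uniform prior, gives Bayes risk at least $c\alpha^2$ at every time. **Q.E.D.**

## III. Convex Penalties

A *convex chart* is a $C^2$ diffeomorphism $\theta\mapsto(m(\theta),\Sigma(\theta))$ from an open convex set $\Omega\subset\mathbb R^q$ onto the model, such that $\ell_y(\theta)$ is convex in $\theta$ for every $y$. The canonical parameters are one example. Another is $(Tm,T)$, where $T$ is triangular with positive diagonal and $T^TT=\Sigma^{-1}$. Consider
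$$\underset{\theta_1,\dots,\theta_N\in\Omega}{\text{minimize}}\quad\sum_{t=1}^N\ell_{y_t}(\theta_t)+R(\theta_1,\dots,\theta_N), \tag{7}$$
where $R:\Omega^N\to(-\infty,\infty]$ is proper and convex. The chart and $R$ may depend on $n,N,V$, but not on the data. An *estimator of the form* (7) is a measurable choice of minimizer, defined for almost all data. This includes the likelihood filters of [21]. It also includes fixed windows, for which $R$ is the indicator of a linear constraint.

The idea is to compare two data records that differ on one block. In one of them, the block is drawn from a very narrow Gaussian. We will see that such a Gaussian is far from the origin in every convex chart. The monotonicity of the optimality conditions then prevents (7) from both finding the narrow block and averaging over much more than one block when it is absent.

After an affine change of $\theta$, we may assume that $\theta=0$ represents $\mathcal N(0,I)$ and that the Fisher information $F(\theta)$ satisfies $F(0)=I$. The constants in the next two lemmas do not depend on the chart.

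**Lemma 1.** *There is $\delta=\delta(n)\in(0,1)$ such that the ball $|\theta|\le\delta$ lies in $\Omega$, and on this ball*
$$|\ell_y(\theta)|+|\nabla\ell_y(\theta)|+\|\nabla^2\ell_y(\theta)\|\le C(1+|y|^2).$$
*Moreover, $h(P_\theta,\mathcal N(0,I))\ge c\min\{|\theta|,\delta\}$ for all $\theta\in\Omega$.*

**Proof:** Put $|w|_\theta^2=w^TF(\theta)w$ and $z=\Sigma(\theta)^{-1/2}(y-m(\theta))$. The expression $w^T\nabla^2\ell_y(\theta)w$ is a nonnegative quadratic polynomial in $z$. It is therefore a positive semidefinite quadratic form in $(z,1)$. The trace of this form is its mean under $P_\theta$, which is $|w|_\theta^2$. Hence
$$0\preceq\nabla^2\ell_y(\theta)\preceq(1+|z|^2)F(\theta). \tag{8}$$
The derivative of $|w|_\theta^2=\mathbb E_\theta(w^T\nabla\ell)^2$ in a direction $u$ is
$$2\mathbb E_\theta\big[(w^T\nabla\ell)(w^T\nabla^2\ell\,u)\big]-\mathbb E_\theta\big[(w^T\nabla\ell)^2(u^T\nabla\ell)\big].$$
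By (8) and the moment inequality, its absolute value is at most $C|u|_\theta|w|_\theta^2$.

We integrate this as for self-concordant functions, [14]. For $|u|=1$, the function $\varphi(s)=|u|_{su}$ satisfies $\varphi(0)=1$ and $|\varphi'|\le C\varphi^2$. For small $\delta$ it follows that $\varphi\le2$, and then that $|w|/2\le|w|_{su}\le2|w|$, as long as $s\le\delta$ and $su\in\Omega$. This part of the ray has Fisher length at most $2\delta$. It stays in a fixed compact subset of the model, so it cannot reach $\partial\Omega$.

The bound on $\ell_y$ follows from this compactness, and the Hessian bound follows from (8). The gradient bound follows because the components of $\nabla\ell_y(0)$ are centred quadratic polynomials with unit variance. Finally, every curve from $0$ to $\theta$ has Fisher length at least $\min\{|\theta|,\delta\}/2$. By (3), $h$ is at least a constant times the Fisher distance truncated at one. **Q.E.D.**

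**Lemma 2.** *There is a function $\Lambda\ge0$ with $\int\Lambda(y)\,dy\le C$ such that, for all $y$ and all $\theta\in\Omega$,*
$$-\ell_y(\theta)\le A(y)+(2q+2)\log(1+|\theta|),\qquad A(y):=C(1+|y|^2)+2\log_+\Lambda(y).$$

**Proof:** Define
$$\Lambda(y)=\int_\Omega e^{-\ell_y(\theta)}(1+|\theta|)^{-q-1}d\theta.$$
Each $e^{-\ell_y(\theta)}$ is a density in $y$, so $\int\Lambda\le C$. For $|u|\le\delta$, convexity and Lemma 1 give
$$\ell_y\big((\theta+u)/2\big)\le\ell_y(\theta)/2+C(1+|y|^2).$$
These midpoints fill a ball of radius $\delta/2$ in $\Omega$. Therefore
$$\Lambda(y)\ge c\,e^{-\ell_y(\theta)/2-C(1+|y|^2)}(1+|\theta|)^{-q-1},$$
and we take logarithms. **Q.E.D.**

For $0<\rho<1$ define a random narrow Gaussian by
$$Q=\begin{cases}\mathcal N(\sqrt{1-\rho}\,\zeta,\ \rho I),&\text{joint model},\\ \mathcal N(0,\ I-(1-\rho)\omega\omega^T),&\text{covariance model},\ n\ge2.\end{cases}$$
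Here $\zeta$ is standard normal and $\omega$ is uniform on the unit sphere. The covariance of $Q$ has determinant at most $\rho$.

Let $y'$ be drawn from $Q$. In the joint model, its marginal law is standard normal. In the covariance model, its marginal density is at most
$$\rho^{-1/2}\,\mathbb E\exp\big(-|y|^2\omega_1^2/(2\rho)\big)\le C/|y|.$$
To see this, use that $\omega_1$ has a bounded density on $[-1/2,1/2]$, and maximize over $\rho$ when $|\omega_1|>1/2$. In both models, a set of Lebesgue measure $a$ thus has probability at most $C\sqrt a$. Hence $\Pr\{\Lambda(y')>u\}\le C/\sqrt u$, and
$$\mathbb E\,A(y')\le C\quad\text{uniformly in }\rho. \tag{9}$$

We can now prove the main result.

**Theorem 1.** *Consider the joint model with $n\ge1$, or the covariance model with $n\ge2$. There are constants $c_n,C_n>0$ such that every estimator of the form (7), in every convex chart, satisfies*
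$$\mathcal R\ge c_n\sqrt{V/N}.$$
*The bound already holds over sequences that take two values, have at most $V$ changes, and have all covariance eigenvalues in $[N^{-C_n},1]$.*

**Proof:** Put $\rho=N^{-C_n}$, and suppose that the risk over these sequences is at most $\varepsilon\sqrt{V/N}$. We will choose $\varepsilon$ and $C_n$ to obtain a contradiction.

*Step 1: Two data records.* Let
$$K=\lfloor V/2\rfloor,\qquad L=\lfloor\sqrt{N/(2K)}\rfloor,\qquad M=\lfloor N/L\rfloor.$$
Then $M\ge2K$, and both $KL$ and $M/2$ are at least $\sqrt{VN}/6$. Fix $M$ disjoint blocks of $L$ consecutive times.

Draw $Q$, and select $K$ blocks uniformly. Generate $y'$ with law $Q$ on these blocks and $\mathcal N(0,I)$ elsewhere. Choose one selected block $J$ uniformly, and a uniform time $\tau\in J$. Obtain $y$ from $y'$ by replacing the data on $J$ with fresh standard normal vectors.

Let $\theta$ and $\theta'$ be the estimates from $y$ and $y'$. Given $y$, $Q$ and the other $K-1$ selected blocks, $J$ is uniform on at least $M/2$ blocks. Given $y'$, $Q$ and all selected blocks, $\tau$ is uniform on $KL$ times. The assumed risk bound therefore gives
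$$\mathbb E\sum_{t\in J}h^2(P_{\theta_t},\mathcal N(0,I))\le6\varepsilon,\qquad \mathbb E\,h^2(P_{\theta'_\tau},Q)\le6\varepsilon. \tag{10}$$

*Step 2: Eliminating the penalty.* The optimality of $\theta$ implies
$$\sum_t\nabla\ell_{y_t}(\theta_t)^T(\theta'_t-\theta_t)+R(\theta')-R(\theta)\ge0.$$
Add the corresponding inequality for $\theta'$. The penalty cancels. For $t\notin J$ the data agree, so the two gradient terms have a nonpositive sum. Using the convexity of $\ell_{y'_t}$ on $J$, we get
$$\sum_{t\in J}\Big[\nabla\ell_{y_t}(\theta_t)^T(\theta'_t-\theta_t)+\ell_{y'_t}(\theta_t)-\ell_{y'_t}(\theta'_t)\Big]\ge0. \tag{11}$$

*Step 3: An event of positive probability.* Write $\theta'_t=\nu w_t$ on $J$, with $\nu\ge0$ and $\sum_J|w_t|^2=1$. Put
$$X=\sum_{t\in J}\nabla\ell_{y_t}(0)^Tw_t.$$
Given $(y',J)$, this is a centred Gaussian quadratic polynomial with variance one. By (5), its negative part has mean at least $1/18$. The Cauchy–Schwarz inequality then gives $\Pr\{X\le-1/36\}\ge\pi_0:=36^{-2}$.

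Let $z_\tau$ be $y'_\tau$ standardized by $Q$. By (9) and Markov's inequality there is $C_*=C_*(n)$ such that, except with probability $\pi_0/3$,
$$\sum_J(1+|y_t|^2)^2|w_t|^2\le C_*,\qquad \sum_J\big(1+|y_t|^2+A(y'_t)\big)\le C_*L,\qquad A(y'_\tau)+|z_\tau|^2\le C_*.$$
Fix a small $\eta=\eta(n)<\delta$. By (10) and Lemma 1 we can choose $\varepsilon=\varepsilon(n)$ such that, except with probability $\pi_0/3$,
$$\sum_J|\theta_t|^2\le\eta^2,\qquad h(P_{\theta'_\tau},Q)\le1/2.$$
Consider an outcome where all these bounds hold and $X\le-1/36$.

*Step 4: The contradiction.* By Lemma 1 and the Cauchy–Schwarz inequality,
$$\sum_J\nabla\ell_{y_t}(\theta_t)^T\theta'_t\le\nu\big(X+C\eta\sqrt{C_*}\big)\le-\nu/72,$$
provided $\eta$ was chosen small enough. By Lemmas 1 and 2, the other terms of (11) sum to at most $CL(1+\log(1+\nu))$. Thus $\nu\le CL(1+\log(1+\nu))$, which implies $\nu\le CL^2\le CN$.

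By (3), the Gaussians within Hellinger distance $1/2$ of $\mathcal N(0,I)$ form a compact set. Standardizing by $Q$, we obtain
$$\ell_{y'_\tau}(\theta'_\tau)\le\tfrac12\log\rho+C(1+|z_\tau|^2).$$
Lemma 2 now gives $\frac12\log(1/\rho)\le C+(2q+2)\log(1+CN)$. None of the constants depends on $\rho$, and $N\ge2$. The inequality is therefore false for large $C_n$. **Q.E.D.**

Together with Proposition 1, this shows that for fixed $n$ the best risk attainable by (7) is exactly of order $\sqrt{V/N}$.

The proof also covers the scalar covariance model in the canonical parameter, and hence the variance filter of [21]. There $-\ell_y(\theta)\le\frac12\log(1+\sqrt2|\theta|)$ for all $y$, so we may take $\Lambda=0$ and $Q=\mathcal N(0,\rho)$. It cannot cover all scalar charts, since Theorem 3 below shows that $\log\sigma^2$ is an exception.

## IV. From Local to Global Error Bounds

Both filters have an integer design parameter $\lambda\ge C_0p^2$ and are affinely equivariant. We collect here the parts of the analysis that they share. The universal constants $c_0,c_1$ below are chosen small, and then $C_0$ is chosen large.

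Extend the numbers $v_s$ in (4) by $v_0=v_N=1$, and by zero outside $[0,N]$. Then $\sum_sv_s\le CV$. Let $r_*=c_1\lambda^2/p^2$, and let $\mathcal D$ be the set of powers of two in $[100\lambda,r_*]$. For $r\in\mathcal D$, call $(t,r)$ *quiet* if
$$\sum_{s=t-r}^{t+r-1}v_s\le c_0\lambda/r.$$
In that case the window $W=[t-r,t+r]$ lies in $[1,N]$, and $d(S_s,S_t)\le c_0\lambda/r$ on $W$.

For a quiet pair, transform the data so that $P_t=\mathcal N(0,I)$, and put $\xi_s=x_sx_s^T-I$. Let $\mathcal F$ be the space of functions
$$f(y)=\langle xx^T-I,U\rangle+D,$$
where $D\in\mathbb R$ and $U$ is symmetric, with last diagonal entry zero in the joint model. Norms of $f$ are taken under $\mathcal N(0,I)$. We have $\|f\|_2^2=2\|U\|^2+D^2$, so (5) gives
$$\|f\|_1\ge\|U\|/7. \tag{12}$$
Consider the following conditions on all integer intervals $J\subset W$.

- **(A)** $\|\sum_J\xi_s\|\le\lambda/140$.
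- **(B)** If $|J|=\lambda$, then $\big|\lambda^{-1}\sum_J|f(y_s)|-\|f\|_1\big|\le\|f\|_1/20$ for all $f\in\mathcal F$.
- **(C)** If $|J|\le\sqrt\lambda$, then $\|\sum_J\xi_s\|\le\sqrt\lambda/40$.

**Lemma 3.** *For a quiet pair, (A) fails with probability at most $e^{-cr_*/r}$, and (B) fails with probability at most $C\lambda^{-2}$. If $\lambda\ge C_0p^4$, then (C) fails with probability at most $C\lambda^{-2}$.*

**Proof:** We use Bernstein's inequality and nets as in [19]. For $k$ independent centred variables with sub-exponential norms at most $C$, some partial sum exceeds $u$ in absolute value with probability at most $2\exp(-c\min\{u^2/k,u\})$. The maximal form follows from Doob's inequality. The unit sphere of symmetric matrices has a $1/2$-net with at most $5^{p^2}$ points.

By (6), $\|\mathbb E\xi_s\|\le2c_0\lambda/r$. For small $c_0$, the means use at most half of the allowances in (A) and (C). Thus (A) fails with probability at most $2\cdot5^{p^2}e^{-c\lambda^2/r}$, which gives the claim for small $c_1$. Condition (C) concerns at most $C\lambda^3$ intervals, and fails on each with probability at most $2\cdot5^{p^2}e^{-c\sqrt\lambda}$.

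For (B), let $\|f\|_1=1$. By (5) and (6), $f$ has bounded $L^2$ norm under both $P_s$ and $P_t$. The Cauchy–Schwarz inequality gives
$$\big|\mathbb E|f(y_s)|-1\big|\le C\,h(P_s,P_t)\le Cc_0.$$
Hence the average of $|f(y_s)|$ over $J$ is within $1/50$ of one, except with probability $2e^{-c\lambda}$. Apply this to a $1/100$-net of the unit sphere of $(\mathcal F,\|\cdot\|_1)$, with at most $201^{p^2+1}$ points. The average is a seminorm in $f$, so the bound extends to the sphere with tolerance $1/20$. A union bound over at most $C\lambda^2$ intervals finishes the proof. **Q.E.D.**

**Lemma 4.** *Suppose that an estimator satisfies*
$$h(\hat P_t,P_t)\le C_2\lambda/r \tag{13}$$
*for a universal $C_2$, whenever $(t,r)$ is quiet and (A), (B) hold. Then*
$$\mathcal R\le C\Big(\frac{p^4}{\lambda^2}+\frac{\lambda V}{N}\Big). \tag{14}$$
*If $\lambda\ge C_0p^4$, the same is true with (C) in place of (B).*

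**Proof:** Put $e_t=h(\hat P_t,P_t)\le1$. Considering the smallest $r\in\mathcal D$ for which (13) fails, if there is one, gives
$$e_t^2\le C\lambda^2/r_*^2+C\sum_{r\in\mathcal D}(\lambda/r)^2\,\mathbf 1\{e_t>C_2\lambda/r\}.$$
By Lemma 3, the first term and the quiet pairs contribute at most $C(\lambda^2/r_*^2+\lambda^{-2})\le Cp^4/\lambda^2$ to $\mathbb Ee_t^2$.

Call a dyadic interval $J$ with $|J|\in\mathcal D$ *heavy* if $\sum_Jv_s>c_0\lambda/(3|J|)$. If $(t,r)$ is not quiet, then $[t-r,t+r-1]$ meets a heavy interval of length $r$. Each such interval accounts for at most $3r$ values of $t$.

Every heavy interval contains a minimal one, and the minimal ones are disjoint. The reciprocal lengths of the dyadic intervals containing a given $J$ sum to $2/|J|$. Therefore
$$\sum_{(t,r)\text{ not quiet}}\frac{\lambda^2}{r^2}\le\sum_{J\text{ heavy}}\frac{3\lambda^2}{|J|}\le\sum_{J\text{ minimal}}\frac{6\lambda^2}{|J|}\le\frac{18\lambda}{c_0}\sum_sv_s\le C\lambda V.$$
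This proves (14). **Q.E.D.**

We will obtain (13) from the following decay estimate.

**Lemma 5.** *Let $\kappa\ge1$, and let $0\le g_j\le7$ for $|j|\le k$. Suppose that for $1\le i\le k$,*
$$\frac1\kappa\sum_{j=-i}^ig_j^2+\sum_{j=-i}^{i-1}|g_{j+1}-g_j|\le45(g_{-i}+g_i).$$
*Then $g_0\le C\kappa/k$.*

**Proof:** Assume $g_0>0$. Put $G_i=g_{-i}+g_i\le14$ and $\gamma=g_0/23$. The two terms on the left give, respectively,
$$G_i\ge\frac1{90\kappa}\sum_{j=1}^iG_j^2,\qquad G_i\ge\gamma.$$
Suppose $G_j\ge u$ for $i<j\le k$, where $i<k$. Then $u\le14$, and $G_j\ge2u$ for all $j\ge i+\lceil180\kappa/u\rceil$. This step has length at most $194\kappa/u$. Starting from $i=0$ and $u=\gamma$, the steps have total length less than $388\kappa/\gamma$. The doubling cannot continue indefinitely, so $k\le388\kappa/\gamma$. **Q.E.D.**

## V. Log-Density Filtering

Our first filter measures a change by its effect on the log-density at the observed data. Divide the times into $M=\lfloor N/\lambda\rfloor$ consecutive blocks $B_1,\dots,B_M$ of length $\lambda$, with the last block also taking the remainder. Solve
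$$\underset{Q_0,\dots,Q_M}{\text{minimize}}\quad\sum_{j=1}^M\sum_{s\in B_j}\left[\frac{\ell_{y_s}(Q_{j-1})+\ell_{y_s}(Q_j)}2+\frac{|\ell_{y_s}(Q_j)-\ell_{y_s}(Q_{j-1})|}2\right] \tag{15}$$
over Gaussians in the model, and put $\hat P_t=\hat Q_j$ for $t\in B_j$.

The $l_1$ term need not be convex. However, the whole bracket equals
$$\max\{\ell_{y_s}(Q_{j-1}),\ \ell_{y_s}(Q_j)\}.$$
Thus (15) is a convex program in every convex chart, and its solutions do not depend on the chart. A solution exists almost surely, because the negative log-likelihood of each block is bounded below and has compact sublevel sets.

**Theorem 2.** *In both models, for every $n\ge1$ and every integer $\lambda\in[C_0p^2,N]$, any solution of (15) satisfies (14).*

**Proof:** Let $(t,r)$ be quiet, assume (A) and (B), and normalize as in Section IV. Suppose $t\in B_{j_0}$, and put $k=\lfloor r/(2\lambda)\rfloor$. The blocks $B_{j_0-k},\dots,B_{j_0+k+1}$ lie in $W$ and have length $\lambda$. Write $\mathbb A_j$ for the average over $B_j$.

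For $\hat Q_j=\mathcal N(m,\Sigma)$, the function $f_j(y)=\ell_y(\hat Q_j)-\ell_y(\mathcal N(0,I))$ belongs to $\mathcal F$. Its constant $D_j$ is the Kullback–Leibler divergence $\mathrm{KL}(\mathcal N(0,I)\,\|\,\hat Q_j)$, and its matrix is
$$U_j=\frac12\begin{pmatrix}\Sigma^{-1}-I&-\Sigma^{-1}m\\-m^T\Sigma^{-1}&0\end{pmatrix}.$$
The last row and column are omitted in the covariance model. Put $g_j=\|U_j\|$. The formula for the Gaussian divergence, the inequality $a-1-\log a\ge(a-1)^2/(2\max\{1,a\})$, and (3) give
$$D_j\ge\frac{g_j^2}{1+2g_j},\qquad h(\hat Q_j,P_t)\le Cg_j. \tag{16}$$

For $j_0-k\le a<b\le j_0+k$, replace $\hat Q_a,\dots,\hat Q_b$ by $\mathcal N(0,I)$. This cannot decrease the cost. Since $\max\{u,0\}-\max\{u,w\}\le w_-$, the negative part of $w$, we obtain
$$\sum_{j=a+1}^b\mathbb A_j\max\{f_{j-1},f_j\}\le\mathbb A_a(f_a)_-+\mathbb A_{b+1}(f_b)_-. \tag{17}$$
No estimate outside $[a,b]$ appears here.

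*Step 1: A constant bound.* Under $\mathcal N(0,I)$ we have $\mathbb E(f_j)_-\le\mathbb Ee^{-f_j}=1$, so $\|f_j\|_1\le D_j+2$. Conditions (A), (B) and (12) imply, for each block under consideration,
$$\mathbb Af_j\ge D_j-\frac{D_j+2}{20},\qquad \mathbb A(f_j)_-\le1+\frac{D_j+2}{20}.$$
Use (17) with $b=a+1$. For $D=\max\{D_a,D_b\}$ it gives
$$D-\frac{D+2}{20}\le2+\frac{D+2}{10},$$
and so $D<3$. By (16), $g_j\le7$ and $D_j\ge g_j^2/15$ whenever $|j-j_0|\le k$.

*Step 2: Decay.* Put $T=\sum_{j=a+1}^b\|U_j-U_{j-1}\|$, and expand each maximum in (17) as in (15). The constants $D_j$ contribute at least $\frac1{30}\sum_{j=a}^bg_j^2$. By (B) and (12), the absolute differences contribute at least $19T/280$. Summation by parts and (A) bound the remaining term:
$$\Big|\sum_{j=a+1}^b\Big\langle\mathbb A_j\xi,\frac{U_{j-1}+U_j}2\Big\rangle\Big|\le\frac{g_b+T}{140}.$$
Since $D_j\ge0$, we have $(f_j)_-\le|f_j-D_j|$. By (B), the right side of (17) is then at most $\frac{21}{20}\sqrt2\,(g_a+g_b)$. Altogether,
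$$\sum_{j=a}^bg_j^2+T\le45(g_a+g_b).$$
Lemma 5 with $\kappa=1$ gives $g_{j_0}\le C/k\le C\lambda/r$. By (16) this is (13), and Lemma 4 applies. **Q.E.D.**

The choice
$$\lambda=\big\lceil2C_0(p^4N/V)^{1/3}\big\rceil \tag{18}$$
gives $\mathcal R\le C(n^2V/N)^{2/3}$. If this $\lambda$ exceeds $N$, the stated rate is bounded below by a constant and any estimator attains it. By Proposition 1, the minimax risk is therefore of order $(n^2V/N)^{2/3}$ throughout $2\le V\le N/n^2$, with universal constants.

## VI. Geodesic Filtering

One can also keep a data-independent penalty and change the notion of convexity. Consider
$$\underset{Z_1,\dots,Z_N\succ0}{\text{minimize}}\quad\sum_{t=1}^N\big[\log\det Z_t+x_t^TZ_t^{-1}x_t\big]+\lambda\sum_{t=1}^{N-1}d(Z_t,Z_{t+1}), \tag{19}$$
and put $\hat P_t=P(\hat Z_t)$. The cost is convex along geodesics, [22], [23], so every local minimum is global. The estimate may change at any sample. In the covariance model, the first sum is twice the negative log-likelihood up to a constant.

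The difficulty is that a single observation does not control $\hat Z_t$. We must show that an arbitrarily large jump cannot spread far into a quiet window.

**Theorem 3.** *In both models, for every $n\ge1$ and every integer $\lambda\ge C_0p^4$, problem (19) has a solution almost surely, and any solution satisfies (14). In particular, the choice (18) attains the minimax rate when $N\ge p^8V$.*

**Proof:** *Step 1: Existence.* Almost surely, any $p$ of the $x_t$ are linearly independent. Up to an additive constant, the $t$-th bracket in (19) is at least
$$\phi_t(Z)=\log\det Z+2p\log(1+x_t^TZ^{-1}x_t),$$
which is $3p$-Lipschitz for $d$. Using $p$ of the $x_t$ as a basis and writing $Y=Z^{-1}$, the sum of their $\phi_t$ is a constant plus
$$p\Big[-\log\det Y+2\sum_i\log(1+Y_{ii})\Big].$$
By Hadamard's inequality this is bounded below. On a sublevel set the $Y_{ii}$ are bounded and $\det Y$ is bounded away from zero, so the sublevel sets are compact. Averaging over subsets extends both properties to any group of at least $p$ observations.

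Split the times into consecutive groups with sizes in $[p,2p)$. Replacing each $Z_t$ by the first matrix of its group changes $\sum_t\phi_t$ by at most $6p^2\sum_td(Z_t,Z_{t+1})$. Since $\lambda>6p^2$, the cost (19) has compact sublevel sets.

*Step 2: A lower bound for the loss.* Let $(t,r)$ be quiet, assume (A) and (C), and normalize so that $S_t=I$. Put $H_s=-\log\hat Z_s$ and $g_s=\|H_s\|$. The excess loss of $e^{-H}$ over $I$ at time $s$ is
$$\psi_s(H)=-\operatorname{tr}H+x_s^T(e^H-I)x_s.$$
Let $\chi(u)=e^u-1$ for $u\le\log2$, continued linearly with slope two. Then
$$\chi(u)\le e^u-1,\qquad \chi(u)-u\ge\tfrac13\min\{u^2,|u|\}.$$
Applying these to the eigenvalues of $H$ gives
$$\psi_s(H)\ge\tfrac13\min\{\|H\|^2,\|H\|\}+\langle\xi_s,\chi(H)\rangle. \tag{20}$$
Also $\|\chi(H)-\chi(H')\|\le2\|H-H'\|$, as one sees by expanding in the two eigenbases.

*Step 3: Large errors cannot persist.* Let $J\subset W$ be an interval with $|J|\ge\sqrt\lambda$ on which $g_s>1$. We claim that $|J|\le12\lambda$. Put $E_s=H_s/g_s$ and $\Gamma=\sum\|E_{s+1}-E_s\|^2$, summed over neighbours in $J$. Move every $\hat Z_s$, $s\in J$, toward $I$ at unit speed.

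The function $u\mapsto\psi_s(uE_s)$ is convex and vanishes at zero. Hence the $s$-th loss decreases at a rate of at least
$$\psi_s(E_s)\ge\tfrac13+\langle\xi_s,\chi(E_s)\rangle.$$

For two neighbours in $J$, write $g=g_s$, $g'=g_{s+1}$ and $\Delta=d(\hat Z_s,\hat Z_{s+1})$. Define the comparison angle $\beta$ by
$$\Delta^2=(g-g')^2+2gg'(1-\cos\beta).$$
By (2), $2(1-\cos\beta)\ge\|E_{s+1}-E_s\|^2$. By the CAT(0) property, the squared distance after time $u$ is at most
$$(g-g')^2+2(g-u)(g'-u)(1-\cos\beta).$$
Since $\Delta\le g+g'$, the distance initially decreases at a rate of at least $\|E_{s+1}-E_s\|^2/2$. This is also true when $\Delta=0$. The two distances across the ends of $J$ increase at rate at most one. Optimality therefore requires
$$\frac{|J|}3+\sum_J\langle\xi_s,\chi(E_s)\rangle+\frac{\lambda\Gamma}2\le2\lambda.$$

Split $J$ into at most $3|J|/\sqrt\lambda$ pieces of length at most $\sqrt\lambda$. Summation by parts on each piece and (C) give
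$$\Big|\sum_J\langle\xi_s,\chi(E_s)\rangle\Big|\le\frac{3|J|}{20}+\frac{\sqrt{\lambda|J|\Gamma}}{20}\le\frac{|J|}6+\frac{\lambda\Gamma}2.$$
The claim follows.

*Step 4: Decay.* For $[a,b]\subset W$ put $T=\sum_{s=a}^{b-1}d(\hat Z_s,\hat Z_{s+1})$. Replacing the estimates on $[a,b]$ by $I$ and using the triangle inequality gives
$$\sum_{s=a}^b\psi_s(H_s)+\lambda T\le\lambda(g_a+g_b).$$
By (A), (2) and summation by parts, $|\sum_{s=a}^b\langle\xi_s,\chi(H_s)\rangle|\le\lambda(g_b+T)/4$. With (20), this yields
$$\frac13\sum_{s=a}^b\min\{g_s^2,g_s\}+\frac{3\lambda}4T\le\frac{5\lambda}4(g_a+g_b). \tag{21}$$

By Step 3 there are $a\in[t-r,t-r/2]$ and $b\in[t+r/2,t+r]$ with $g_a,g_b\le1$. For these, (21) gives $T\le10/3$. Hence $g_s\le3$ whenever $|s-t|\le r/2$. On every subinterval of this range, (21) now implies
$$\frac1\lambda\sum_{s=a}^bg_s^2+T\le12(g_a+g_b).$$
Lemma 5 with $\kappa=\lambda$ gives $g_t\le C\lambda/r$. By (4) this is (13), and Lemma 4 applies. **Q.E.D.**

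For $n=1$ in the covariance model, (19) is an ordinary convex program in $\log\sigma_t^2$. For $n\ge2$, Theorems 1 and 3 separate convex from geodesically convex penalties by a power of $N$, for the same likelihood.

The $\lambda_{\max}$ formula of [21] also has an analogue. Let $\bar S=N^{-1}\sum_tx_tx_t^T$ and $\bar\xi_t=\bar S^{-1/2}x_tx_t^T\bar S^{-1/2}-I$. At the constant sequence $\bar S$, the geodesic directional derivatives of (19) are
$$\sum_t\langle\bar\xi_t,H_t\rangle+\lambda\sum_t\|H_{t+1}-H_t\|.$$
Summation by parts shows that this sequence is optimal exactly when
$$\lambda\ge\lambda_{\max}=\max_{1\le k<N}\Big\|\sum_{t=1}^k\bar\xi_t\Big\|.$$
When there is no change, the distribution of $\lambda_{\max}$ does not depend on the unknown mean or covariance.

## VII. Example

The scalar covariance model shows the role of scale. Suppose a fitted segment has length $L$, lies below both of its neighbours, and has sample second moment $\bar s$. The optimality conditions of the variance filter in [21] and of (19) give, respectively,
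$$\hat\sigma^2=\bar s+\frac{2\lambda}L,\qquad\qquad \hat\sigma^2=\frac{\bar s}{1-2\lambda/L}.$$
Take a background variance of one and a segment with variance $\rho\ll1/L$. A small relative bias in the first filter requires $\lambda\ll\rho L$, which leaves the background almost unsmoothed. The second filter only requires $\lambda\ll L$, however small $\rho$ is.

## VIII. Conclusions

For simultaneous mean and variance estimation, and for covariance estimation in dimension two or more, the likelihood with a fixed convex penalty has no better worst-case rate than windowing. The minimax rate $(n^2V/N)^{2/3}$ is attained by a convex program with an $l_1$ penalty on log-density differences. For long records it is also attained by a geodesic $l_1$ penalty.

Theorem 1 concerns the minimizer of (7) itself. It does not cover data-driven tuning or post-processing, and we have not determined the best dependence of $c_n$ on $n$. The choice (18) uses $V$. Its optimality is over the class (1), and we do not claim it for the smaller class of exactly piecewise constant sequences.
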